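# Limits of subspace acceleration for projected SSOR schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banz, Milicic and Schröder accelerate the projected SSOR scheme by minimizing the energy over a subspace after each sweep. We determine the worst-case effect of this step for the matrix of their one-dimensional obstacle problem with $n$ unknowns and mesh size $h$. For $n\ge600$ we raise their obstacle by at most $5h^2$. For every fixed relaxation parameter there is then a starting vector for which the first $\lfloor n/50\rfloor$ constrained acceleration steps vanish and the energy error is not halved, even if all earlier iterates are used. The order $n$ is sharp. Without an obstacle, a suitable parameter gives any prescribed error reduction in two iterations. We also show that the variant which projects an unconstrained two-dimensional minimizer is not globally convergent. For every fixed relaxation parameter and a set of $n$ of density one, it cycles on the unmodified problem from a suitable starting vector.

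*Keywords:* variational inequalities, obstacle problems, projected SSOR, subspace acceleration, lower bounds

## 1. Introduction

We consider the problem: Find $x^*\in K:=\{x\in\mathbb R^n\mid x\le g\}$ such that

$$E(x^*)=\min_{x\in K}E(x),\qquad E(x):=\tfrac12x^\top Ax-L^\top x, \tag{1}$$

where $A$ is symmetric and positive definite. A classical solver is projected successive overrelaxation [3]. One sweep $S$ of its symmetric form (PSSOR) performs the updates

$$x_i\leftarrow\min\{g_i,\ x_i+\omega A_{ii}^{-1}(L-Ax)_i\}$$

for $i=1,\dots,n$ and then for $i=n,\dots,1$, with a fixed $\omega\in(0,2)$. Banz, Milicic and Schröder [2] reduce a class of contact problems to (1) and add an acceleration step,

$$y^{(k)}=S(x^{(k-1)}),\qquad x^{(k)}=\operatorname{argmin}\{E(x)\mid x\in K\cap(y^{(k)}+V_k)\}. \tag{2}$$

They prove global convergence and suggest spanning $V_k$ by differences of iterates or by Krylov vectors. Their scheme *c2D* uses

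$$V_k=\operatorname{span}\{y^{(k)}-x^{(k-1)},\ y^{(k)}-x^{(k-2)}\}. \tag{3}$$

The scheme they recommend, *l2D*, minimizes over the same plane without constraints and then projects onto $K$. Their convergence theorem does not cover it. Their first test problem is

$$A=h^{-1}\operatorname{tridiag}(-1,2,-1),\qquad L_i=h,\qquad g_i=0.35,\qquad h=2/(n+1). \tag{4}$$

With tuned $\omega$, the fitted iteration counts in [2, Table 1] grow like $n^{1.00}$ for PSSOR, $n^{0.76}$ for c2D and $n^{0.79}$ for l2D. Moreover, without constraints both accelerated schemes are the SSOR-preconditioned conjugate gradient method, whose gain over SSOR is well understood [1]. It is natural to ask whether the convergence theorem can be improved to a sublinear iteration bound, and whether it extends to l2D.

We answer both questions in the negative. For large $n$, after one $O(h^2)$ change of the obstacle in (4), scheme (2) needs more than $n/50$ iterations in the worst case to halve the energy error. This holds for every $\omega$, even with all earlier iterates and $\lfloor n/50\rfloor$ Krylov vectors of the current residual (Theorem 5). The bound is sharp up to a constant (Corollary 8). On (4) itself, l2D can cycle for every fixed $\omega$ and almost all large $n$ (Theorem 9).

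These are worst-case statements in exact arithmetic. The starting vectors lie near the solution and depend on $\omega$, so the results do not contradict the measurements in [2].

It is well known that constraints can shorten conjugate gradient steps. This motivates the projected searches and expansion steps in [4, 7]. The closest lower bounds known to us concern smooth unconstrained problems. Nemirovsky and Yudin [8] give hard examples for nonlinear conjugate gradients. Kuruzov, Dorofeev and Gasnikov [5] show that several subspace methods are not uniformly accelerated, using a trajectory on which the stored directions are useless. We follow that general strategy, but here the objective is the prescribed quadratic of (4), and only the obstacle and the starting vector are at our disposal. Mesh dependence of the primal-dual active set method, the other solver in [2], is studied in [9].

Section 2 collects properties of the sweep. Section 3 proves the lower bound and a version in higher dimensions, and Section 4 shows that the one-dimensional bound is sharp. Section 5 states the result on l2D, whose proof is given in the appendix.

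## 2. The Sweep and the Model Problem

We write $\langle u,v\rangle:=u^\top Av$ and $\|v\|_A^2:=\langle v,v\rangle$, also for principal submatrices of $A$. All our matrices have a constant diagonal $a$. Define the gap, the multiplier and the error by

$$w:=g-x^*\ge0,\qquad \lambda:=L-Ax^*\ge0,\qquad e:=x^*-x.$$

Then $w_i\lambda_i=0$, feasibility means $e\ge-w$, and

$$F(e):=E(x)-E(x^*)=\tfrac12\|e\|_A^2+\lambda^\top e.$$

In terms of the error, an update reads

$$e_i\leftarrow\max\{-w_i,\ e_i-\tfrac\omega a(\lambda+Ae)_i\}. \tag{5}$$

We also write $S$ for the sweep acting on errors. An index with $w_i>0$ is called *free*.

Suppose that $\lambda=0$ on an index set $J$, that the error stays zero outside $J$, and that no projection acts in $J$. Let $Q$ be the lower triangular part of the principal submatrix $A_J$, with the diagonal replaced by $a/\omega$. With $\tau:=2/\omega-1$ we have $Q+Q^\top-A_J=a\tau I$. Hence the sweep acts on $J$ as

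$$G=(I-Q^{-\top}A_J)(I-Q^{-1}A_J)=I-H,\qquad H:=a\tau(QQ^\top)^{-1}A_J .$$

The two factors of $G$ are adjoint with respect to $\langle\cdot,\cdot\rangle$. Thus $H$ is self-adjoint with eigenvalues in $(0,1]$. No single update increases $\|\cdot\|_A$.

**Lemma 1.** *Let $A_J=\operatorname{tridiag}(-1,a,-1)$ with $a\ge 2$, and assume*

$$\omega^2\ne a^2(\omega-1). \tag{6}$$

*Then all eigenvalues of $H$ are simple, and every eigenvector has a nonzero first component. For $a=2$, condition (6) holds for all $\omega\in(0,2)$.*

*Proof.* The equation $Hv=\sigma v$ is the tridiagonal system $(a\tau A_J-\sigma QQ^\top)v=0$, with off-diagonal entries $a(\sigma/\omega-\tau)$. If these are nonzero, $v_1=0$ implies $v=0$ by recursion. Otherwise the matrix is diagonal. Its entries after the first equal $\frac\tau\omega(a^2(\omega-1)-\omega^2)\neq0$, so again $v_1=0$ implies $v=0$. Every eigenspace is therefore one-dimensional. For $a=2$, equality in (6) means $\omega=2$. ∎

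Now let $A_J=\operatorname{tridiag}(-1,2,-1)$ have order $\ell\ge2$, and put $\iota:=(1,0,\dots,0)^\top$. Then

$$QQ^\top=\tau^2I+(1+\tau)A_J-\iota\iota^\top,\qquad |v_i|\le\sqrt i\,\|v\|_A. \tag{7}$$

The inequality holds because $\|v\|_A^2$ is the sum of the squared differences of $(0,v_1,\dots,v_\ell,0)$.

**Lemma 2.** *In this case $H$ has an eigenpair $(\sigma,v)$ with $\sigma\le\min\{\pi/\ell,\ 2\pi^2/(\tau\ell^2)\}$. If $\tau\ge\pi/\ell$, then also*

$$\frac1{20\ell}\le\frac{v_1^2}{\|v\|_A^2}\le\frac{20}{\ell}.$$

*Proof.* Put $v_i:=\sin((\ell+1-i)\varphi)$ for $0\le i\le\ell$, $v:=(v_1,\dots,v_\ell)^\top$ and $\Lambda:=2-2\cos\varphi\le\varphi^2$. Then $A_Jv=\Lambda v+v_0\iota$. The quantity $\tau^2v_0+\Lambda v_1$ is positive at $\varphi=\pi/(\ell+1)$ and negative at $\varphi=\pi/\ell$. At a zero between these values, (7) gives $QQ^\top v=(\tau^2/\Lambda+1+\tau)A_Jv$. Hence

$$\sigma=\frac{2\tau}{\tau^2/\Lambda+1+\tau}\le\min\{\sqrt\Lambda,\ 2\Lambda/\tau\}.$$

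With $\psi:=\pi-\ell\varphi\in(0,\varphi)$ we have $v_1=\sin\psi$ and $|v_0|=\sin(\varphi-\psi)$. If $\tau\ge\pi/\ell$, then $|v_0|\le v_1$. So $\psi\ge\varphi/2$ and $\varphi/\pi\le v_1\le\varphi$. Finally, $\|v\|_A^2\le(\ell+1)\varphi^2$, while $\max_iv_i\ge1/\sqrt2$ and (7) give $\|v\|_A^2\ge1/(2\ell)$. ∎

The schemes are invariant under scalar rescaling. In the proofs we therefore measure $x$ in units of $h^2$ and write (4) as

$$A=\operatorname{tridiag}(-1,2,-1),\qquad L_i=1,\qquad g_i=\gamma:=0.35/h^2 .$$

Define the integer $p$ and the number $\theta=\theta_n\in(0,1]$ by

$$\gamma=p(p-1)/2+p\theta. \tag{8}$$

Since $|p-\sqrt{2\gamma}|\le1$, for $n\ge600$ we have

$$\ell:=p-1\ge0.4n,\qquad n+1-2p\ge0.16n. \tag{9}$$

The optimality conditions show that the contact set is $\{p,\dots,n+1-p\}$. The multiplier equals $1-\theta$ at its two ends and $1$ in its interior. On each side there are $\ell$ free indices, and the gap at distance $i$ from the contact set is $i\theta+i(i-1)/2$.

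## 3. Blocking the Acceleration Step

With $y^{(0)}:=x^{(0)}$ and $r:=L-Ay^{(k)}$, put

$$\mathcal D_k:=\operatorname{span}\{x^{(j)}-y^{(k)},\ y^{(j)}-y^{(k)}\mid 0\le j<k\},\qquad \mathcal K_k^m:=\operatorname{span}\{r,Ar,\dots,A^{m-1}r\}.$$

We shall arrange that, for each $j$, some node is off the obstacle in iterate $j$ and on it in all other iterates. The feasible part of the affine hull of the iterates is then their convex hull, so extrapolation is impossible.

A *cell* is a set of five indices whose principal submatrix, in increasing order, is $\operatorname{tridiag}(-1,a,-1)$. We require $w=\lambda=0$ at the first index, called the *head*, and that the other four indices are free.

**Lemma 3.** *Assume (6) and let $0\le j<m$. Apply (5) to a cell, keeping the error outside it at zero and omitting the projection at its free indices. There is an initial error for which the value at the head after $k$ sweeps is positive for $k=j$ and zero for all other $k\in\{0,\dots,m\}$.*

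*Proof.* Let $G$ belong to the four free indices. By Lemma 1 it has three distinct positive eigenvalues $\mu_1,\mu_2,\mu_3$, with eigenvectors $v^1,v^2,v^3$ whose first components equal $1$. If $\delta$ is the value at the head and $\xi$ the vector of the other four values, the head is updated by

$$\delta\leftarrow\max\{0,\ (1-\omega)\delta+\tfrac\omega a\xi_1\}. \tag{10}$$

This is the first and the last update of the cell in each sweep. For $j=0$ take $\delta=1$ and $\xi=-Cv^1$ with $C$ large.

For $j\ge1$ choose a nontrivial function $s(t)=\sum_ic_i\mu_i^t$ with $s(j)=s'(j)=0$. By Rolle's theorem, such a sum has at most two real zeros, counted with multiplicity. After a change of sign we thus have $s(t)<0$ for all $t\ne j$. Start from $\delta=0$ and $\xi=\sum_ic_iv^i+\eta v^1$.

For $\eta=0$ the head stays at zero. In sweep $k$, the second argument of the maximum in (10) is then first $\frac\omega as(k-1)$ and finally $\frac\omega as(k)$. By continuity, the strictly negative ones among these finitely many arguments stay negative for small $\eta>0$. So the head is zero at the end of every sweep $k\neq j$, and at all times before the last update of sweep $j$. That update gives it the value $\frac\omega a\eta\mu_1^j>0$. ∎

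**Lemma 4.** *Assume (6). Consider $m$ cells and a set $J$ of free indices, all disjoint. Suppose that $\lambda_i>0$ whenever $i$ lies outside one of these sets and is coupled to it by $A$. Let $\sigma<1$ be an eigenvalue of $H$ on $J$. Then there is $x^{(0)}\in K\setminus\{x^*\}$ such that every scheme (2) with $V_k\subset\mathcal D_k$ satisfies, for $0\le k\le m$,*

$$x^{(k)}=y^{(k)},\qquad \lambda^\top e^{(k)}=0,\qquad \|e^{(k)}\|_A\ge\tfrac9{10}(1-\sigma)^k\|e^{(0)}\|_A. \tag{11}$$

*Proof.* Let $v$ be an eigenvector for $\sigma$ with $\|v\|_A=1$, and put $\mu:=1-\sigma$. Number the cells $0,\dots,m-1$, and let $b^j$ be the initial error on cell $j$ given by Lemma 3 for that $j$. Extend these vectors by zero and set

$$e^{(0)}:=\varepsilon\Big(v+\eta\sum_jb^j\Big),\qquad e^{(k)}:=S(e^{(k-1)}),$$

with $\varepsilon,\eta>0$. For fixed $\eta$ and small $\varepsilon$, no projection acts at a free index during $m$ sweeps. The error also stays zero outside the given sets. At their neighbours this follows from $\lambda_i>0$, and elsewhere from $w_i\lambda_i=0$. Hence the sets evolve independently, and their evolution is positively homogeneous. In particular $\lambda^\top e^{(k)}=0$, and for $j<k\le m$,

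$$\langle e^{(k)},e^{(j)}-e^{(k)}\rangle=\varepsilon^2\big(\mu^k(\mu^j-\mu^k)+O(\eta^2)\big). \tag{12}$$

Fix $\eta$ so small that all these numbers are positive and the estimate in (11) holds. Then choose $\varepsilon$.

Let $e=e^{(k)}+\sum_{j<k}c_j(e^{(j)}-e^{(k)})$ be feasible. Its value at the head of cell $j$ is a positive multiple of $c_j$, so $c_j\ge0$. By (12), $\nabla F(e^{(k)})^\top(e-e^{(k)})\ge0$. Since $F$ is strictly convex, $e^{(k)}$ is the unique feasible minimizer on the affine hull of $e^{(0)},\dots,e^{(k)}$. By induction, scheme (2) reproduces the unaccelerated iterates. ∎

**Theorem 5.** *Let $A$ and $L$ be as in (4), $n\ge600$ and $m:=\lfloor n/50\rfloor$. There is an obstacle $\tilde g$ with $0\le\tilde g_i-0.35\le5h^2$ and the following property. For every $\omega\in(0,2)$ there is a feasible $x^{(0)}$ such that every scheme (2) with $V_k\subset\mathcal D_k+\mathcal K_k^m$ satisfies*

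$$x^{(k)}=y^{(k)}\quad\text{and}\quad E(x^{(k)})-E(x^*)>\tfrac12\big(E(x^{(0)})-E(x^*)\big)\qquad(0\le k\le m).$$

*Proof.* We use the scaled variables. For $0\le j<m$, raise the obstacle by $5/2$ at the index $p+6j+1$ and by $5$ at the next four indices. Raise the solution by $i(6-i)/2$ at $p+6j+i$, $1\le i\le5$.

The residual $L-Ax^*$ now vanishes on each of these groups, and each group adds $5/2$ to the residual at its two outer neighbours. So the new vector solves the new problem, and each group is a cell. Together with $J=\{1,\dots,\ell\}$, the cells satisfy the assumptions of Lemma 4. Lemma 2 and (9) provide $\sigma\le8/n$. Since $\frac9{10}(1-8/n)^m\ge\frac9{10}\cdot0.84>\frac34$, the assertion for $V_k\subset\mathcal D_k$ follows from (11).

It remains to admit the Krylov vectors. Put $q:=p+6m$. By (9), $\lambda_q=7/2$ and $\lambda_i=1$ for $q<i<q+2m$. Let $P\neq0$ be a polynomial of degree $D<m$ with leading coefficient $P_D$. The interior rows of $A$ sum to zero, so

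$$(P(A)\lambda)_{q+D+1}=P(0),\qquad (P(A)\lambda)_{q+D}=P(0)+\tfrac52(-1)^DP_D\quad\text{if }D\ge1 .$$

Thus $P(A)\lambda$ cannot vanish on $\{q+1,\dots,q+m\}$. This injectivity persists uniformly for $r=\lambda+Ae^{(k)}=\lambda+O(\varepsilon)$. For small $\varepsilon$ there is therefore a constant $C$, independent of $\varepsilon$, with

$$\|s\|_2\le C\sum_{i=1}^m|s_{q+i}|\qquad\text{for all }s\in\mathcal K_k^m.$$

Now let $e=e^{(k)}+\sum_{j<k}c_j(e^{(j)}-e^{(k)})+s$ be feasible, with $s\in\mathcal K_k^m$. Then $s_i\ge0$ wherever $\lambda_i>0$, so $\lambda^\top s\ge\|s\|_2/C$. Feasibility at the heads gives $\varepsilon c_j\ge-C'\|s\|_2$, with $C'$ independent of $\varepsilon$. By (12),

$$\nabla F(e^{(k)})^\top(e-e^{(k)})=\lambda^\top s+\langle e^{(k)},s\rangle+\sum_{j<k}c_j\langle e^{(k)},e^{(j)}-e^{(k)}\rangle\ge\big(C^{-1}-O(\varepsilon)\big)\|s\|_2 .$$

This is nonnegative for small $\varepsilon$, so the acceleration step still vanishes. ∎

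In higher dimensions there is room for many more cells.

**Corollary 6.** *Let $d\ge2$, and let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $\{1,\dots,N\}^d$ in lexicographic order, so that $a=2d$. For large $N$ there are $L$ and $g$ with the following property. For every $\omega$ satisfying (6), which excludes one value, there is a feasible $x^{(0)}\ne x^*$ such that every scheme (2) with $V_k\subset\mathcal D_k$ satisfies*

$$\|e^{(k)}\|_A\ge\frac9{10}\Big(1-\frac{C_d}{N+\tau N^2}\Big)^k\|e^{(0)}\|_A\qquad(0\le k\le c_dN^d).$$

*The positive constants $c_d$ and $C_d$ depend only on $d$.*

*Proof.* Let $J:=\{1,\dots,\lfloor N/2\rfloor\}^d$. Choose at least $c_dN^d$ disjoint axis-parallel segments of five nodes outside $J$, coupled neither to each other nor to $J$. Set $(g_i,L_i)=(0,0)$ at the first node of each segment, $(1,0)$ at its other nodes and on $J$, and $(0,1)$ elsewhere. Then $x^*=0$, and the segments are cells as in Lemma 4.

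Let $v$ be the product of sines with $\|v\|_2=1$ that belongs to the least eigenvalue $\Lambda\asymp N^{-2}$ of $A_J$. We have $Q^\top v=d\tau v+\sum_{i=1}^d(I-Z_i^\top)v$, where $Z_i$ is the lower shift in direction $i$. By the product structure, the Euclidean inner products of distinct summands are $\tau\Lambda/2$ or $(\Lambda/2d)^2$, hence positive. By the symmetry of the sine, $\|(I-Z_i^\top)v\|_2^2\ge\Lambda/(2d)$. The least eigenvalue $\sigma$ of $H$ therefore satisfies

$$\frac1\sigma\ge\frac{\|Q^\top v\|_2^2}{2d\tau\Lambda}\ge\frac{d\tau}{2\Lambda}+\frac1{4d\tau}\ge\frac{N+\tau N^2}{C_d}.$$

Lemma 4 completes the proof. ∎

For a fixed $\omega$ satisfying (6), such as $\omega=1$, halving the error can thus take order $N^2$ iterations. Without constraints, c2D needs $O(N)$. A corresponding halving of the exponent is observed in [2, Table 2] for a Signorini problem. Corollary 6 shows that it cannot be guaranteed even for the Laplacian.

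## 4. Sharpness of the Lower Bound

The following estimate combines the classical SOR analysis of the model problem [10] with the usual argument for feasible descent methods [6]. We include it to show that Theorem 5 has the right order.

**Lemma 7.** *Let $A$ be as in (4), let $L$ and $g$ be arbitrary, and let $\omega=2/(1+h)$. For every $x^{(0)}\in K$ and all subspaces $V_k$, scheme (2) satisfies $F(e^{(k)})\le(1+h)^{-2k}F(e^{(0)})$.*

*Proof.* Scale $A$ so that $a=2$. Here $\tau=h$ and $\tau^2\le\lambda_{\min}(A)$. Let $e^+=e+\Delta$ be the result of a forward half sweep from a feasible $e$. By (5),

$$(Q\Delta+\nabla F(e))^\top(e'-e^+)\ge0\qquad\text{for all feasible }e'.$$

Taking $e'=e$ gives $F(e)-F(e^+)\ge\tau\|\Delta\|_2^2$. Taking $e'=0$ gives $\nabla F(e^+)^\top e^+\le\Delta^\top(A-Q^\top)e^+$. With the lower shift $Z$ we have $A-Q^\top=(I-Z)-\tau I$, so

$$\|(A-Q^\top)e^+\|_2^2=\|(I-Z)e^+\|_2^2-\tau\|e^+\|_A^2+\tau^2\|e^+\|_2^2\le2\|e^+\|_A^2.$$

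Consequently,

$$F(e^+)=\nabla F(e^+)^\top e^+-\tfrac12\|e^+\|_A^2\le\sqrt2\,\|\Delta\|_2\|e^+\|_A-\tfrac12\|e^+\|_A^2\le\|\Delta\|_2^2,$$

and $(1+\tau)F(e^+)\le F(e)$. The backward half sweep is symmetric, and the acceleration step does not increase $F$. ∎

Since $(1+h)^{2k}\ge2$ for $k\ge(n+1)/4$, we obtain the following result.

**Corollary 8.** *Consider the problem of Theorem 5, and fix any rule for choosing $V_k\subset\mathcal D_k+\mathcal K_k^m$. Let $T(\omega)$ be the supremum, over feasible starting vectors, of the number of iterations needed to halve the energy error. Then*

$$\frac n{50}<\min_{0<\omega<2}T(\omega)\le\Big\lceil\frac{n+1}4\Big\rceil .$$

The same bounds thus hold for unaccelerated PSSOR, for c2D and for unlimited memory.

The lower bound is caused entirely by the obstacle. Without it, c2D is the conjugate gradient method preconditioned by $QQ^\top$. By (7), $(QQ^\top)^{-1}A$ tends to $(A-\iota\iota^\top)^{-1}A$ as $\omega\to2$, and this matrix has only the eigenvalues $1$ and $n+1$. For $\omega$ close enough to $2$, two iterations therefore reduce every initial error by any prescribed factor.

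## 5. Cycling of the Projected Variant

The scheme l2D escapes the construction of Section 3 because its subspace problem ignores the constraints. With the Euclidean projection onto $K$ it reads

$$x^{(k)}=\min\big\{g,\ \operatorname{argmin}\{E(x)\mid x\in y^{(k)}+V_k\}\big\},$$

where the minimum is componentwise and $V_k$ is given by (3). The first iteration uses the only available direction, $y^{(1)}-x^{(0)}$.

**Theorem 9.** *Consider the unmodified problem (4), with $\theta_n$ as in (8). Assume*

$$(2-\omega)\,n\ge2\cdot10^5\qquad\text{and}\qquad 8/\sqrt n\le\theta_n<1.$$

*Then there is $x^{(0)}\in K$ for which the iterates of l2D satisfy $x^{(k+2)}=x^{(k)}\ne x^{(k+1)}$ for all $k\ge1$. The two search directions are linearly independent for all $k\ge2$.*

*Proof.* See Appendix A. ∎

We have not optimized the constants. By (8), $\sqrt{0.7}\,(n+1)/2=p+\theta_n-\frac12+O(1/n)$. Since $\sqrt{0.7}$ is irrational, $\theta_n$ is equidistributed. For each fixed $\omega$, the theorem therefore applies to a set of $n$ of density one.

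## Appendix A. Proof of Theorem 9

**Reduction.** We use the scaled variables. Consider errors $(\delta,\xi)$ that have the value $\delta$ at the last contact index $n+1-p$, have the values $\xi\in\mathbb R^\ell$ on the free indices to its right, and vanish elsewhere. With $f:=1-\theta\in(0,1)$,

$$F(\delta,\xi)=\delta^2-\delta\xi_1+\tfrac12\|\xi\|_A^2+f\delta .$$

We claim that

$$S(\delta,\xi)=(0,\xi-H\xi)\qquad\text{if }\ \delta\ge0,\quad \|\xi\|_A+2\delta/\omega\le f,\quad \|\xi\|_A\le\theta. \tag{A.1}$$

Indeed, the preceding contact index has multiplier $1\ge\delta$, so its error stays zero. Both updates of the last contact index give zero, by (5) and (7). At the $i$-th free index the gap is at least $i\theta$, so by (7) no projection acts there.

**Two eigenvectors.** By (9) and the assumption,

$$\frac{\tau\ell}{2+\tau}=\frac{(2-\omega)\ell}{2+\omega}\ge2\cdot10^4>2000\pi^2. \tag{A.2}$$

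Normalize the eigenvectors of $H$ to have unit $A$-norm and a positive first component, and put $U:=(20\ell)^{-1/2}$. Lemma 2 gives an eigenpair $(\sigma_1,v^1)$, with first component $u_1$, such that

$$\sigma_1\le2\pi^2/(\tau\ell^2),\qquad U\le u_1\le\sqrt{20/\ell}\le\theta .$$

The functional $\xi\mapsto\xi_1$ is represented by $\bar u:=A_J^{-1}\iota$, and $\|\bar u\|_A^2=\ell/(\ell+1)<1$. Moreover,

$$\langle\bar u,H\bar u\rangle=2\tau\|Q^{-1}\iota\|_2^2=\frac{2\,(1-(1+\tau)^{-2\ell})}{2+\tau}\ge\frac1{2+\tau}.$$

In the eigenvector expansion of the left-hand side, eigenvalues below $1/(2(2+\tau))$ contribute less than $1/(2(2+\tau))$. By (7) we have $QQ^\top\succeq\tau^2I$, so all eigenvalues are at most $\min\{1,8/\tau\}\le10/(2+\tau)$. Hence one of the $\ell$ eigenpairs, say $(\sigma_2,v^2)$ with first component $u_2$, satisfies $\sigma_2\ge1/(2(2+\tau))$ and $u_2\ge U$. By (A.2),

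$$\sigma_2U^2>25\sigma_1. \tag{A.3}$$

From now on $\xi$ lies in the invariant plane spanned by $v^1$ and $v^2$. There $\xi_1=\langle u,\xi\rangle$, where $u:=u_1v^1+u_2v^2$ and $\|u\|_A<1$.

For $z:=-v^1+tv^2$ define

$$\beta:=H^{-1}z,\qquad \nu_0:=-\langle u,z\rangle=u_1-tu_2,\qquad \nu_1:=\langle u,Hz\rangle=t\sigma_2u_2-\sigma_1u_1,$$

$$\Phi(t):=\langle\beta,z\rangle-\frac{2\|z\|_A^2\,(\|z\|_A^2-\nu_0^2)}{\nu_0\nu_1}.$$

At $t=U/(2u_2)$ we have $\nu_0\ge U/2$, $\nu_1\ge\sigma_2U/4$, $\langle\beta,z\rangle\ge1/\sigma_1$ and $\|z\|_A^2\le5/4$. So $\Phi>0$ there, by (A.3). As $t$ decreases to the positive zero of $\nu_1$, we have $U/2\le\nu_0\le\|u\|_A\|z\|_A$, and thus $\Phi\to-\infty$. Fix a compact interval $\mathcal I$ on which $t,\nu_0,\nu_1>0$ and at whose ends $\Phi$ has opposite signs. All limits below are uniform in $t\in\mathcal I$.

**The cycle.** The function $F$ is homogeneous of degree two in $(\delta,\xi,f)$. We may therefore treat $f$ as a free parameter and rescale at the end. For large $\kappa$ put

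$$\alpha:=\beta+\kappa z,\qquad \zeta:=\frac{\langle\alpha,z\rangle}{\nu_0},\qquad f:=2\zeta+\langle u,\alpha\rangle,\qquad \delta:=\frac{\langle\alpha,z\rangle}{\langle u,H\alpha\rangle}.$$

Then $\zeta>0$, and as $\kappa\to\infty$,

$$\delta\to\delta_\infty:=\|z\|_A^2/\nu_1>0,\qquad f/\kappa\to2\|z\|_A^2/\nu_0-\nu_0>0 .$$

Set $e_\alpha:=(0,\alpha)$ and $e_\beta:=(\delta,\beta)$. We use the formula in (A.1) for $S$ and verify its hypotheses at the end.

The points $e_\alpha$, $e_\beta$ and $Se_\beta=(0,\beta-z)$ are affinely independent. They span the plane $\Pi_\beta$ through $e_\alpha$ with directions $(1,0)$ and $(0,z)$. At $(-\zeta,\alpha)$, the derivatives of $F$ in these directions are $-2\zeta-\langle u,\alpha\rangle+f=0$ and $\langle\alpha+\zeta u,z\rangle=0$. Hence

$$\operatorname{argmin}_{\Pi_\beta}F=(-\zeta,\alpha). \tag{A.4}$$

The points $e_\beta$, $e_\alpha$ and $Se_\alpha$ are also affinely independent. They span a plane $\Pi_\alpha$ with directions $(0,H\alpha)$ and $(-\delta/\kappa,z)$. At $e_\beta$, the derivative of $F$ in the first direction is $\langle\beta-\delta u,H\alpha\rangle=0$. In the second direction it is

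$$\langle\beta-\delta u,z\rangle-\frac\delta\kappa\big(2\delta-\langle u,\beta\rangle+f\big),$$

which tends to $\Phi(t)$. For every large $\kappa$ we can thus choose $t\in\mathcal I$ so that it vanishes. Then

$$\operatorname{argmin}_{\Pi_\alpha}F=e_\beta. \tag{A.5}$$

**The starting vector.** For $s>1/\sigma_1$ put

$$\xi^0:=(I-sH)^{-1}\alpha,\qquad \rho:=\frac{s^2(1+\kappa\sigma_1)(1+\kappa\sigma_2)}{\kappa^2(s\sigma_1-1)(s\sigma_2-1)}>0,\qquad e^{(0)}:=(\rho\delta,\xi^0).$$

The ratio of the $v^j$-components of $\xi^0-\alpha+\rho\kappa z$ and $H\alpha$ is

$$\frac{s}{1-s\sigma_j}+\frac{\rho\kappa}{1+\kappa\sigma_j}.$$

By the choice of $\rho$, it is the same for $j=1$ and $j=2$. Thus $e^{(0)}-e_\alpha-\rho(e_\beta-e_\alpha)$ is a multiple of $(0,H\alpha)$. Since $\rho\delta\ne0$, the points $e^{(0)}$, $e_\alpha$ and $Se_\alpha$ span $\Pi_\alpha$.

Next, we have

$$e^{(0)}+s\,(Se^{(0)}-e^{(0)})=((1-s)\rho\delta,\ \alpha). \tag{A.6}$$

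We choose $s$ so that this point minimizes $F$ on the line through $e^{(0)}$ and $Se^{(0)}$. Write $s=\kappa s'$, with $s'$ in a compact subset of $(0,\infty)$. As $\kappa\to\infty$ we have $\rho\to1$ and $\xi^0\to-\beta/s'$. The derivative of $F$ at (A.6) in the direction $(\rho\delta,H\xi^0)$, divided by $\kappa$, tends to

$$\big(\|z\|_A^2-s'\delta_\infty\nu_0\big)\Big(\frac{2\delta_\infty}{\nu_0}-\frac1{s'}\Big).$$

The first factor changes sign at $s_*:=\nu_1/\nu_0$. The second is positive for $s'\ge s_*/2$, because $\nu_0<\|z\|_A$. So for large $\kappa$ the derivative vanishes for some $s'\in(s_*/2,2s_*)$. The corresponding $s$ exceeds $1/\sigma_1\ge1$.

**Conclusion.** Multiply $f$ and all the points constructed by $(1-\theta)/f$. This restores the true multiplier $1-\theta$ and preserves the minimizing properties. After this scaling, $e^{(0)}$ and $e_\beta$ tend to zero as $\kappa\to\infty$, while

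$$\frac{\|\alpha\|_A}{f}=\frac{\nu_0\|z\|_A}{2\|z\|_A^2-\nu_0^2}+o(1)<\frac{\nu_0}{\|z\|_A}\le u_1\le\theta<1$$

for large $\kappa$. Hence $e^{(0)}$, $e_\alpha$ and $e_\beta$ are feasible and satisfy the hypotheses of (A.1). The projection onto the feasible set maps both (A.6) and $(-\zeta,\alpha)$ to $e_\alpha$.

The first iteration therefore gives $e^{(1)}=e_\alpha$. The second minimizes over $\Pi_\alpha$ and gives $e_\beta$, by (A.5). The third minimizes over $\Pi_\beta$ and gives $e_\alpha$ after projection, by (A.4). From then on the two planes alternate. ∎
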